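# Linear and Dynamic Programs for Rectilinear Steiner Minimal Trees: Size $n^{\Theta(\sqrt n)}$ on Two Layers and $n^{\Theta(n^{1-1/d})}$ in Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the size of the smallest linear program, and of the smallest $(\min,+)$ dynamic program, that gives the exact length of a rectilinear Steiner minimal tree for all $n$-point sets with prescribed coordinate orders. For the worst orders, the size is $n^{\Theta(\sqrt n)}$ on two wiring layers and $n^{\Theta(n^{1-1/d})}$ in each fixed dimension $d\ge3$. The lower bounds use no complexity hypothesis.

We also encode any 3-CNF formula with $N$ clauses in $O((N/\log N)^2)$ points on two layers, or in $O((N/\log N)^{d/(d-1)})$ points in dimension $d\ge3$. An algorithm of any kind that removed the factor $\log n$ from the exponent would therefore solve 3-SAT in $2^{O(N/\log N)}$ time. Our lower bounds do not cover a single layer or random points.

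## 1 Introduction

Steiner's problem asks for a shortest network through $n$ given points, called terminals. When wires must run parallel to the coordinate axes, the answer is a *rectilinear Steiner minimal tree* (RSMT). Circuit designers need such trees to connect pins, often on more than one wiring layer. Hanan [10] showed that in the plane some RSMT lies in the grid graph spanned by the coordinates of the terminals. Snyder [18] extended this to every dimension. The problem is NP-complete even in the plane [7].

Thomborson, Deneen and Shute [19] proposed a dynamic program that finds an RSMT for random planar points, with high probability, in $n^{O(\sqrt n)}$ time. They cut the grid graph in two and guess the $O(\sqrt n)$ *cut-edges* at which the tree crosses. Smith and Wormald [17] gave worst-case subexponential algorithms in every fixed dimension. Fomin et al. [6] gave a deterministic $n^{O(\sqrt n)}$ algorithm in the plane. In dimension $d$, the cutting method takes $2^{O(n^{1-1/d}\log n)}$ time, and it spends about $\log n$ bits to locate each cut-edge.

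Is this logarithm necessary? De Berg, Bodlaender, Kisfaludi-Bak and Kolay [3] removed the corresponding factor for the Euclidean traveling salesman problem in every fixed dimension. They proposed the RSMT problem as another target, and noted the obstacle posed by its $n^d$ possible Steiner points. The closest earlier hardness result, due to Kisfaludi-Bak, Nederlof and Węgrzycki [12], represents $N$ clauses by about $N^{d/(d-1)}$ points and does not account for the logarithm.

We show that a cut-edge can be made to carry $\Omega(\log n)$ bits, using only a constant number of terminals per unit of wire. As soon as wires can cross, on two layers or in three dimensions, all the cut-edges can be loaded in this way at once.

This has two consequences. First, no linear program or $(\min,+)$ dynamic program, as defined in Section 2, can avoid the logarithm. Second, any other algorithm that avoids it solves 3-SAT in $2^{O(N/\log N)}$ time. Refutations of the Exponential Time Hypothesis have recently been announced, so we do not assume that hypothesis. As reported in [9], the new algorithms save a factor of about $\sqrt{\log N}$ in the exponent, which is less than the factor $\log N$ required here.

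Several ingredients are borrowed. The comb-shaped trees that carry our signals are Hwang's full Steiner trees [11]. Encoding inequalities by small displacements is familiar from grid tiling [16], and packing $\log N$ bits into one variable is familiar from [14]. Our routing uses classical methods [1,2,20], in the manner of the cube wiring of [4]. The bound for linear programs rests on a theorem of Göös, Jain and Watson [8]. Korhonen [13] proved lower bounds for the same kind of dynamic program for independent sets.

## 2 Formal Description of the Problem

Fix $k\ge2$. Constants in our estimates may depend on $k$.

* If $k\ge3$, the terminals lie in $\mathbb R^k$.
* If $k=2$, they lie on two horizontal planes in $\mathbb R^3$, called *layers*. Changing layers costs the distance between the planes.

Put $d=\max(k,3)$. All distances are rectilinear, and $\operatorname{smt}(P)$ is the length of an RSMT for $P$. We write $[m]=\{1,\dots,m\}$.

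A *pattern* specifies an order of the terminals in each of the first $k$ coordinates. For $k=2$ it also specifies their layers. A point set *conforms* to the pattern if it has these layers and its coordinates are nondecreasing in these orders. Its *gaps* $g_j$ are the differences between consecutive coordinates, together with the distance between the layers if $k=2$. The pattern determines the grid graph, and the gaps are its edge lengths.

A *linear program* for a pattern minimizes
$$\phi_0(\xi)+\sum_j g_j\phi_j(\xi)$$
over a fixed polyhedron, where the $\phi_j$ are fixed affine functions. Its size is its number of inequalities. Variables and equations are free of charge.

A *dynamic program* is a fixed straight-line program whose inputs are affine functions of the gaps. Each step takes the sum or the minimum of two earlier values. Its size is its number of inputs and steps.

A program is *exact* at $P$ if its value is $\operatorname{smt}(P)$.

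A dynamic program of size $s$ gives a linear program of size $O(s)$ with the same value [15]. Send one unit of flow into the output. A minimum divides its flow between its operands, and a sum passes its full flow to both. Charge each input its value times the flow it receives.

**Theorem 1.** *Fix $k\ge2$, where $k=2$ denotes two layers.*

*(a) Every pattern on $n$ points has a dynamic program and a linear program of size $n^{O(n^{1-1/k})}$ that are exact at all conforming point sets.*

*(b) For all large $n$ there are a pattern on at most $n$ points and a conforming set $P$ with the following property. For every $\varepsilon>0$, any linear or dynamic program that is exact at all conforming sets within distance $\varepsilon$ of $P$ has size $n^{\Omega(n^{1-1/k})}$. The implied constant does not depend on $\varepsilon$.*

Part (a) is the known cutting method, which we prove in the form needed here. Part (b) applies even if the designer of the program knows the coordinates to any finite precision.

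**Theorem 2.** *Fix $k\ge2$, where $k=2$ denotes two layers. Given a 3-CNF formula with $N$ clauses, one can construct in polynomial time an integer $L$ and a set $P$ of $O((N/\log N)^{k/(k-1)})$ points with $O(\log N)$-bit integer coordinates, such that the formula is satisfiable if and only if $\operatorname{smt}(P)\le L$.*

In particular, an RSMT algorithm with running time $2^{O(n^{1-1/k})}$ on such inputs solves 3-SAT in $2^{O(N/\log N)}$ time.

## 3 Description of the Construction

Figure 1 shows the basic device. Terminals alternate between two nearby heights. The wire between them can run at any intermediate height $Z$ without changing the total length. It can step down from left to right at no cost, but it must pay to step up. Thus an upper bound on $Z$ imposed at the left is felt at the right.

```
height 1   o       o       o       o
           |       |       |       |
height Z   +---+---+---+---+---+---+---+
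               |       |       |       |
height 0       o       o       o       o---- ground
```

Figure 1: A rail. The vertical scale is greatly exaggerated.

We use rails to represent the variables of a *system*, which is a list of clauses over variables with range $[0,1]$. A clause is a disjunction of *upper* literals $Z\le a$ and *lower* literals $Z\ge b$. The numbers $a,b\in[0,1]$ are *labels*. Each occurrence counts as a separate literal.

A variable is *Boolean* if it occurs only as $Z\le0$ and $Z\ge1$. A *solution* is an assignment that satisfies all clauses and gives each Boolean variable the value 0 or 1.

A *selection* picks one literal from every clause. The *penalty* of $Z$ is the largest of $0$ and the differences $b-a$ over selected literals $Z\le a$ and $Z\ge b$. The *defect* $\operatorname{def}\Psi$ of a system $\Psi$ is the least total penalty of a selection.

A selection *induces* the assignment that gives each variable its largest selected lower label, or 0 if there is none. A variable with penalty zero then satisfies all its selected literals. Hence $\Psi$ has a solution exactly when $\operatorname{def}\Psi=0$.

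To *split* a clause $C'\vee C''$ is to replace it by
$$C'\vee(Y\le0)\qquad\text{and}\qquad (Y\ge1)\vee C'',$$
where $Y$ is new. Splitting preserves the solutions on the old variables. It also preserves $\min(1,\operatorname{def}\Psi)$. Indeed, an old selection extends at no cost, and a new selection of penalty less than 1 must use a literal of $C'$ or $C''$.

Now let $V\subset\mathbb Z^d$ be a set of $n$ terminals. Lattice points at distance 1 are *adjacent*. The connected components of $V$ are *wires*. A lattice point outside $V$ that is adjacent to two different wires is a *link*. We call $V$ a *board* for $\Psi$ if its wires are grouped into *nets*, one for each clause and one called the *ground*, so that the following hold.

**(B1)** Each link is adjacent to exactly two terminals, on opposite sides of it. Every terminal within distance 2 of the link belongs to one of their two wires. Distinct links are at distance at least 3.

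**(B2)** Each variable has a *rail* of ground terminals $r_1,\dots,r_{2\ell}$, consecutive on an axis-parallel line. It also has a positive coordinate unit vector $z$ perpendicular to that line. Rails are disjoint. For $j<2\ell$, all terminals adjacent to $r_j$ lie on its rail. No point $r_j\pm z$ is a terminal or a link.

**(B3)** Each literal has its own link, called its *port*. The port joins a point $r_j$ of the variable's rail, the *foot*, to a terminal $p$ of the clause's net, the *tip*. The vector $p-r_j$ is perpendicular to $z$. The tip is adjacent to no other link and to exactly one terminal, which is not a tip. For an upper literal this terminal is $p-z$, and $j$ is odd. For a lower literal it is $p+z$, and $j$ is even. On each rail, all upper feet precede all lower feet.

**(B4)** Every other link joins wires of the same net. The wires of each net can be connected using links adjacent to no rail point.

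Let $\omega$ be the number of wires, and put $L_0=n+\omega-2$.

**Lemma 1.** *A connected subgraph $G$ of the lattice containing a board $V$ has at least $n+\omega-1$ vertices. If equality holds, every nonterminal of $G$ is a link joined to both of its terminals. In that case $G$ also contains all rail edges, the wire edge at every tip, and at least one port of every clause.*

*Proof.* Let $K$ be a connected component, under adjacency, of the nonterminals of $G$. Suppose it touches $\tau(K)$ wires. Connectivity requires
$$\sum_K(\tau(K)-1)\ge\omega-1 .$$

If $|K|=1$, then $\tau(K)\le2$, with equality only for a link. If $|K|\ge2$, pair each link in $K$ with a neighbor in $K$. By (B1), the pairs are disjoint and each touches only two wires. Each unpaired point touches at most one wire. Thus $\tau(K)\le|K|$.

There are therefore at least $\omega-1$ nonterminals. In the case of equality they are links, and they form a spanning tree on the wires. Both edges of each of these links, and all bridges within a wire, must then belong to $G$. Rail edges and tip edges are such bridges. Finally, ports are the only links leaving a clause's net. □

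Put $\eta=1/(4n)$. We obtain a point set $P$ from $V$ by moving every odd-numbered rail point by $\eta z$, and every tip by $\eta z$ times its label. Let $A$ be the number of odd-numbered rail points, plus the sum of the upper labels, minus the sum of the lower labels.

**Lemma 2.** $\operatorname{smt}(P)=L_0+\eta\,(A+\operatorname{def}\Psi)$.

*Proof.* Near a rail we measure *height* along $z$, from the undisplaced rail, in units of $\eta$.

*Upper bound.* Fix a selection. Connect each net by a lattice tree as in (B4), and add the selected ports. The result has $L_0$ edges. Adjust each tip edge to end at the displaced tip. This adds $\eta a$ for an upper label $a$ and saves $\eta b$ for a lower label $b$.

Consider one rail. Let $\zeta$ be its least selected upper label, or 1 if there is none. Let $\zeta'$ be the largest of $\zeta$ and its selected lower labels. Its penalty is $\zeta'-\zeta$. Let $r_h$ be its first lower foot, or $r_{2\ell}$ if there is none.

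Run the rail edges before $r_h$ at height $\zeta$ and the others at height $\zeta'$. Join each rail terminal to its incident rail edges by a leg parallel to $z$. The legs of $r_{2i-1}$ and $r_{2i}$ have total length $\eta$, except that the pair ending at $r_h$ costs an additional $\eta(\zeta'-\zeta)$.

The leg at an upper foot covers the heights $[\zeta,1]$. The leg at a lower foot covers $[0,\zeta']$. Each selected port can therefore run straight from its tip to a leg. Minimizing over selections gives the upper bound.

*Lower bound.* Let $T$ be an RSMT in the grid graph of $P$ [18]. All coordinates of its vertices lie in $\mathbb Z+[0,\eta]$. Divide space into unit *cells* centered at the lattice points. Form a multigraph $G$ on the cells met by $T$, with one edge for each crossing of a cell face.

Each crossing accounts for its own segment of length $1-\eta$. Also $|T|\le L_0+n\eta$, because the displaced terminals can be attached to a lattice tree for $V$. Since $L_0<2n$, there are at most $L_0$ crossings. By Lemma 1, $G$ is a tree with $L_0+1$ vertices and has all the properties stated there.

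Cutting $T$ at its crossings leaves $L_0+1$ pieces, so each cell of $G$ contains one connected piece. The length of a piece is at least the sum of its extents in the $d$ coordinate directions. Define its *excess* in a direction to be its extent, minus half the number of incident edges of $G$ in that direction. Then $|T|-L_0$ is at least the sum of all excesses.

Every excess is nonnegative, except possibly at a tip in direction $z$. This is immediate if there are zero or two incident edges in the given direction. If there is one, the cell contains a terminal. By (B2), that terminal can have been displaced in this direction only if it is a tip.

It suffices to add the $z$-excesses belonging to one variable, in units of $\eta$. Let $\mathrm{lo}_i$ be the least height in the piece at $r_{2i-1}$, and $\mathrm{hi}_i$ the greatest height in the piece at $r_{2i}$. Consecutive pieces meet, so
$$\mathrm{lo}_i\le\mathrm{hi}_i,\qquad \mathrm{lo}_{i+1}\le\mathrm{hi}_i .$$
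The rail contributes at least $\ell+\sum_i(\mathrm{hi}_i-\mathrm{lo}_i)$. This is at least $\ell$, and it is at least $\ell+\mathrm{hi}_j-\mathrm{lo}_i$ whenever $i\le j$.

An upper tip with label $a$ contributes at least $a$. Suppose its port is in $G$ and its foot is $r_{2i-1}$. Let $T$ pass from foot to port at height $h$, and from port to tip at height $h'$. The port and tip together contribute at least
$$|h-h'|+\max(a,h')\ \ge\ \max(a,\mathrm{lo}_i).$$

Likewise, a lower tip with label $b$ contributes at least $-b$. If its port is in $G$ and its foot is $r_{2j}$, the port and tip contribute at least
$$|h-h'|-\min(b,h')\ \ge\ -\min(b,\mathrm{hi}_j).$$

The variable thus contributes at least its share of $A$. If both of these ports are in $G$, then $i\le j$ by (B3), and the contribution exceeds that share by at least
$$(\mathrm{hi}_j-\mathrm{lo}_i)+(\mathrm{lo}_i-a)+(b-\mathrm{hi}_j)=b-a .$$
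The ports in $G$ contain a selection, so the total excess is at least $\eta(A+\operatorname{def}\Psi)$. □

We obtain boards from a coarser description. A *drawing* of a system in $[m]^k$ assigns a directed axis-parallel segment to each variable. A single point with a direction is allowed as a segment. Each clause is placed at a grid point lying on the segments of all its variables. Along a segment, no lower literal of its variable may come strictly before an upper literal.

The drawing has *congestion* at most $c$ if every grid point lies on at most $c$ segments and holds at most $c$ literals.

**Lemma 3.** *Given a drawing of $\Psi$ in $[m]^k$ with congestion $O(1)$, one can construct in polynomial time a board with $O(m^k)$ terminals for a system obtained from $\Psi$ by splitting. The board does not depend on the labels. If $k=2$, the displaced set $P$ lies on two layers.*

*Proof.* Replace each grid point $p$ by the block $2p+[0,2]^k$. We draw a rectilinear figure whose coordinates are rationals with odd denominators. Call such a number even or odd according to its numerator. Both kinds are dense.

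*Rails.* Color the segments on each grid line with $O(1)$ colors, so that segments sharing a point have different colors. Give each pair of an axis and a color its own offset in $(0,2)$. Draw the rail of a variable through the blocks of its segment, using this offset in every transverse coordinate. Start it inside the first block at an odd coordinate, and end it inside the last block at an even coordinate. Choose $z$ perpendicular to it in $\mathbb R^k$. For $k\ge3$ the rails are disjoint. For $k=2$, choose the endpoints so that rails meet only by crossing.

*Clauses.* Inside the block of each clause, mark a foot on the appropriate rail for each literal. Feet are distinct and avoid endpoints and crossings. Upper feet have odd coordinates and precede the lower feet, which have even coordinates. From each foot draw a short arm, in direction $-z$ for an upper literal and $+z$ for a lower one. Join the arms of each clause into a tree inside the open block.

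For $k\ge3$, finitely many segments cannot disconnect an open cube. The trees can therefore be drawn one at a time, with no further contacts.

For $k=2$, draw them in general position. Wherever a tree crosses a rail or another tree, delete a short piece of it around the crossing. This divides its literals into two sets, and we split the clause accordingly. Lay the rail of the new variable along the middle of the deleted piece. Bend the loose ends around to meet this rail as arms, with the parities prescribed above. The upper arm arrives before the crossing from side $-z$, and the lower arm arrives after it from side $+z$. When two trees cross, do this to both. Now only rails cross.

*Ground.* Take the edges of all blocks and all the rails. Prolong each rail slightly beyond its last point, then continue to an edge of that block while avoiding the clause trees. For $k\ge3$ the path also avoids the rails. For $k=2$ it may cross rails and other ground paths transversally. It exists because disjoint trees in an open square do not separate the square.

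*Scaling.* There are only $O(1)$ combinatorial types of block. Fix one picture for each type, and multiply all coordinates by 11 times an odd common denominator. Parities are preserved, disjoint segments are at distance at least 11, and the total length is $O(m^k)$.

If $k\ge3$, translate each rail by 2 in a coordinate direction perpendicular to both the rail and $z$. Join its last point to that point's old position.

If $k=2$, put the segments parallel to the first axis in the plane $x_3=0$, and the others in the plane $x_3=2$.

Let $V$ consist of the lattice points on the resulting figure. For $k\ge3$, the links are exactly the midpoints between feet and tips. For $k=2$, they are the points of the plane $x_3=1$ at which perpendicular segments met. Conditions (B1)–(B4) follow from the construction and the separation of disjoint segments. For $k=2$, all displacements stay within the layers. □

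## 4 How Many Bits per Cut-Edge?

Only $O(m^{k-1})$ rails cross the middle of a drawing in $[m]^k$. We will put $\Theta(\log m)$ bits on each. Packing and unpacking these bits takes many clauses, so each bit must be repacked only a constant number of times.

We begin with a standard routing fact. A *line* now means a full axis-parallel line of the grid.

**Lemma 4.** *Consider a list of pairs of lines of $[w]^k$ in which each line occurs $O(1)$ times. The two lines of each pair can be joined by a sequence of lines, consecutive members intersecting, so that each line is used $O(1)$ times in all. The sequences can be found in polynomial time.*

*Proof.* Call lines in direction $k$ vertical, and index them by $[w]^{k-1}$. A line in direction $j<k$ has exactly one point with $x_j=x_k$. Passing to the vertical line through that point is a bijection for each $j$. We may therefore assume that all listed lines are vertical.

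Partition the list into $O(1)$ partial permutations and complete each to a permutation. Every permutation of $[w]^{k-1}$ is a product of $2k-3$ permutations, each changing just one coordinate. The factors are found by bipartite matching [1].

If a factor changes coordinate $j$ and sends $p$ to $p'$, join these two vertical lines by the line in direction $j$ through $(p,p_j)$. Within one factor, different $p$ use different lines. □

Let $m\ge2^{12}$ be a power of two, and set
$$t=\left\lfloor\tfrac1{12}\log_2m\right\rfloor,\quad D=2^t,\quad q=D^2,\quad w=m/q,\quad Q=q^k,\quad M=t\,m^{k-1}.$$
Then $q^2$ divides $w$, $M\ge Q^3$, and $M/Q=t\,w^{k-1}/q$. Divide $[m]^k$ into $Q$ cubes of side $w$, called *stations* and indexed by $[q]^k$.

**Lemma 5.** *Suppose each station has a CNF formula on its own variables, with $O(w^{k-1})$ variables and literals. Let $F$ be the conjunction of these formulas and some equations between variables of different stations, each station taking part in $O(M/Q)$ equations. In polynomial time one can construct a system $\Psi$, and a drawing of it in $[m]^k$ with congestion $O(1)$, such that:*

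1. *all labels are multiples of $1/D$;*
2. *the variables of $F$ are Boolean variables of $\Psi$, each drawn as a single point;*
3. *the satisfying assignments of $F$ are exactly the restrictions of the solutions of $\Psi$.*

*Proof.* *Balancing.* Following Valiant [20], spread the equations between each pair of stations as evenly as possible over all $Q$ intermediate stations. Each ordered pair of stations then carries $O(M/Q^2+Q)=O(M/Q^2)$ of the resulting half-routes.

Send each half-route through the array of stations by correcting one coordinate at a time, in order. Introduce a new copy of its variable at every stop. Call two stations *aligned* if they differ in exactly one coordinate. An ordered aligned pair serves $q^{k-1}$ ordered pairs of stations. All equations now join aligned stations, and each such pair has
$$O(M/q^{k+1})=O(t\,w^{k-1}/q^2)$$
of them.

*Packing.* Divide the equations between aligned stations $s$ and $s'$ into $O(w^{k-1}/q^2)$ groups of at most $t$. In one group, read the bits at $s$ and at $s'$ as integers $x,x'<D$. Introduce a *long* variable $Z$. For each possible value $h$, add the clauses
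$$(x\ne h)\vee(Z\le h/D)\quad\text{at }s,\qquad (x'\ne h)\vee(Z\ge h/D)\quad\text{at }s'.$$
Here $x\neq h$ stands for a disjunction of at most $t$ Boolean literals. A suitable value of $Z$ exists exactly when $x'\le x$. A second long variable, with the roles reversed, enforces $x\le x'$. These clauses replace the equations.

A station is aligned with fewer than $kq$ others. The number of literals it gains is therefore
$$O\!\left(q\cdot\frac{w^{k-1}}{q^2}\cdot Dt\right)=O(w^{k-1}).$$

*Drawing the long variables.* Consider a row of $q$ stations in direction $i$, and fix another direction $j$. Divide the row's range of $w$ values of $x_j$ into $q^2$ equal intervals, one for each ordered pair of stations in the row. Each interval supplies $w^{k-1}/q^2$ lines in direction $i$. Draw the pair's long variables along these lines, $O(1)$ to a line. Direct each from the station holding its upper literals toward the station holding its lower literals.

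Inside one station, consider a two-dimensional grid plane parallel to axes $i$ and $j$. Only $O(w/q)$ of the row's long variables in this plane have literals at this station. They have $O(Dw/q)=O(w)$ such literals in all. Place these literals on their variables' lines, with $O(1)$ at each value of $x_i$. Assign to each literal the station's line in direction $j$ through its position. Every line is assigned $O(1)$ times.

*Drawing a station.* Split clauses until each has at most three literals. Replace the occurrences of each Boolean variable by separate copies, tied to the original by a cycle of implications. Every Boolean variable now has $O(1)$ occurrences, and the total size is still $O(w^{k-1})$.

Assign each Boolean variable and each clause a vertical line of the station, using every line $O(1)$ times. Place it at a point of that line. A Boolean literal receives the point and line of its variable.

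Use Lemma 4 to join the line of each clause to the lines of its literals. For a literal $\lambda$ of a clause $C\vee\lambda$, this gives points $p_0,\dots,p_h$ leading from the clause to the literal, with consecutive points on a common line. Split repeatedly to obtain
$$C\vee(Y_1\le0),\quad (Y_1\ge1)\vee(Y_2\le0),\quad\dots,\quad (Y_h\ge1)\vee\lambda .$$
Place these clauses at $p_0,\dots,p_h$, and draw $Y_i$ from $p_{i-1}$ to $p_i$.

Upper literals come first on every segment. Every line is used $O(1)$ times and every point lies on $k$ lines, so the congestion is $O(1)$. Each step preserves the solutions on the variables of $F$. □

*Proof of Theorem 2.* Take the least admissible $m$ with $M\ge N$. Distribute the clauses evenly among the stations. Give every occurrence its own variable, and join the copies of each original variable by a chain of equations. Equations within one station are written as clauses.

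Each station has $O(M/Q)=O(w^{k-1})$ literals and takes part in $O(M/Q)$ equations. Lemmas 5, 3 and 2 give a set of
$$n=O(m^k)=O\big((N/\log N)^{k/(k-1)}\big)$$
points whose RSMT has length at most $L_0+\eta A$ exactly when the formula is satisfiable. Multiply the coordinates and this threshold by $4nD$. □

## 5 The Size of Exact Programs

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. A graph is *$r$-routable* if it has $2r+1$ vertices such that any collection of disjoint pairs of them can be joined by edge-disjoint paths. We use the following theorem of Göös, Jain and Watson on the Tseitin problem.

**Lemma 6 [8].** *There are fixed finite sets $X,Y$ and a function $\gamma:X\times Y\to\{0,1\}$ with the following property. Let $H$ be a connected $r$-routable graph with edge set $E$. Give its vertices labels $\beta_v\in\{0,1\}$ with odd sum. For $x\in X^E$ and $y\in Y^E$, let $\operatorname{viol}(x,y)$ count the vertices $v$ with*
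$$\sum_{e\ni v}\gamma(x_e,y_e)\not\equiv\beta_v\pmod 2 .$$
*Then the nonnegative matrix with entries $\operatorname{viol}(x,y)-1$ has nonnegative rank $2^{\Omega(r)}$.*

*Proof of Theorem 1(b).* It suffices to treat linear programs. We keep the parameters of Section 4.

*The graph.* Let $R$ be a power of two with $M/4<R^2\le M$. Then $R\ge Q$. Form a three-stage network with $R$ switches in each stage. Each switch is a Beneš network with $R$ inputs, $R$ outputs and $O(R\log R)$ vertices. Each switch of the first two stages sends one edge to every switch of the next stage.

This network routes every permutation of its $R^2$ inputs along edge-disjoint paths [2]. Join its outputs in pairs by extra edges. The result is a connected graph $H$ of bounded degree. It is $\Omega(M)$-routable, because each requested pair of inputs can be sent to a joined pair of outputs. Fix vertex labels with odd sum.

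Distribute the switches evenly among the stations. Each station receives $O((M/Q)\log M)=O(w^{k-1})$ vertices, and $O(M/Q)$ edges leave it.

*The point sets.* Let $J$ be the set of pairs $(v,\alpha)$, where $\alpha$ assigns an element of $Y$ to each edge at $v$. For $y\in Y^E$, let $\chi(y)\in\{0,1\}^J$ indicate the pairs that agree with $y$.

Write a formula $F$ with a variable $S_j$ for each $j\in J$. At each vertex, $O(1)$ clauses say that exactly one of its variables is true, and record the resulting edge values in auxiliary bits. Equations between these bits say that the two ends of each edge agree. The possible values of $(S_j)_{j\in J}$ are exactly the vectors $\chi(y)$. After writing equations within a station as clauses, we may apply Lemma 5.

Choose distinct numbers $\lambda_j\in(0,1/D)$. For a small vector $c\in\mathbb R_{\ge0}^J$, add new variables $U_j$ and the clauses
$$(S_j\le0)\vee(U_j\le\lambda_j),\qquad (U_j\ge\lambda_j+c_j).$$
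Draw them at the point of $S_j$. If $\sum_jc_j<1/D$, the defect of the enlarged system is
$$\mu(c)=\min_y\ \langle c,\chi(y)\rangle .$$

Indeed, each $y$ gives a selection of penalty $\langle c,\chi(y)\rangle$. Conversely, a selection of penalty less than $1/D$ has no penalty on any old variable, so it induces a satisfying assignment of $F$. Whenever $S_j=1$, it must select $U_j\le\lambda_j$ and pay $c_j$.

Lemmas 3 and 2 now give point sets $P(c)$, depending affinely on $c$, with
$$\operatorname{smt}(P(c))=\operatorname{smt}(P(0))+\eta\Big(\mu(c)-\sum_jc_j\Big).$$
Only the tips labeled $\lambda_j+c_j$ move. In the coordinate in which such a tip moves, order it after all points tied with it in $P(0)$. The $\lambda_j$ are distinct, so this gives one pattern to which $P(c)$ conforms for all small $c\ge0$. We take $P=P(0)$.

*The bound.* Suppose a linear program with $s$ inequalities and feasible set $K$ is exact at all conforming sets near $P$. After subtracting an affine function of $c$ and dividing by $\eta$, we obtain an affine function $f_0$ and an affine map $f$ with
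$$\min_{\xi\in K}\ \big(f_0(\xi)+\langle c,f(\xi)\rangle\big)=\mu(c)$$
for all small $c\ge0$. Let $K_0$ be the face on which $f_0$ attains its minimum, which is zero.

Fix any $c\ge0$, and apply this identity to $\theta c$ for small $\theta>0$. It shows that $\langle c,f\rangle\ge\mu(c)$ on $K_0$. Since $K$ has finitely many faces, some point $\xi$ is optimal for two different values of $\theta$. That point satisfies $f_0(\xi)=0$ and $\langle c,f(\xi)\rangle=\mu(c)$. Hence $\min_{K_0}\langle c,f\rangle=\mu(c)$ for every $c\ge0$, and so
$$f(K_0)+\mathbb R_{\ge0}^J=\operatorname{conv}\{\chi(y)\}+\mathbb R_{\ge0}^J .$$
All vectors $\chi(y)$ have the same coordinate sum. Minimizing this sum on both sides gives a face $K_1$ of $K$ with $f(K_1)=\operatorname{conv}\{\chi(y)\}$.

We finish with Yannakakis's factorization argument [21]. For $x\in X^E$, let $c_x$ indicate the pairs $(v,\alpha)$ that violate the parity condition at $v$. Then
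$$\langle c_x,\chi(y)\rangle=\operatorname{viol}(x,y)\ge1 .$$
By Farkas's lemma, the function $\langle c_x,f\rangle-1$ agrees on $K_1$ with a nonnegative combination of the constant 1 and the slacks of the $s$ inequalities. Evaluate this at one preimage of each $\chi(y)$. It follows that the matrix in Lemma 6 has nonnegative rank at most $s+1$. Therefore $s\ge2^{\Omega(M)}$.

The construction uses $O(m^k)$ points. We may choose $m=\Theta(n^{1/k})$ so that it uses at most $n$, and then $M=\Theta(n^{1-1/k}\log n)$. □

*Proof of Theorem 1(a).* We first bound the number of cut-edges. Assume that all gaps are positive, and let $T$ be an RSMT in the grid graph.

Any $p$ points in a $k$-dimensional box with longest side $s$ have a spanning tree of length at most $Csp^{1-1/k}$ [5]. For $k=2$, increase $C$ so that this also holds for points on four horizontal planes in a three-dimensional box. Put $f=3C(2n)^{1-1/k}$. We may assume $n$ is large enough that $2df\le n$.

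Start with a box containing the grid graph in its interior. We maintain that the faces of each box avoid the grid coordinates, and that each face meets $T$ in at most $f$ points.

The part of $T$ inside a box could be replaced by a tree on its terminals and boundary crossings. There are at most $2n$ of these points. For $k=2$ they lie on the layers or on the top and bottom faces. By minimality, this part of $T$ has length at most $sf/3$, where $s$ is the longest side.

By averaging, some cut across the middle third of that side avoids the grid coordinates and meets $T$ at most $f$ times. Make this cut, and continue until each box contains at most one grid vertex. We obtain a recursive subdivision of the grid graph in which at most $2df$ edges of $T$ leave each subgrid.

The program tries all such subdivisions, using subproblems like those of [19]. Attach a dummy edge to one terminal, and regard it as leaving every subgrid containing that terminal. A *state* consists of a subgrid, a set $B$ of at most $2df+1$ edges leaving it, and a partition of $B$. It asks for a subgraph that connects the inner ends of each class and joins every terminal in the subgrid to some inner end. There are $n^{O(f)}$ states.

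A one-vertex state has value zero, provided that $B$ is nonempty if the vertex is a terminal. Two states on the two parts of a subgrid may be combined if they agree on the edges between the parts, and every class in the join of their partitions contains an edge leaving the whole subgrid. The combined state has the remaining leaving edges, with the induced partition. The cost is the sum of the two values and the lengths of the shared edges. A state's value is its least such cost, and states that cannot be obtained are discarded. The output is the value of the whole grid with only the dummy edge leaving it.

By induction, every value is the length of a subgraph meeting its state's requirements. The subdivision above shows that $|T|$ is attained. The program depends only on the pattern and has size $n^{O(f)}$. By continuity, it is also exact when some gaps are zero. The conversion in Section 2 gives the linear program. □

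## 6 Future Work

On two layers and in every fixed dimension at least three, the cutting method is optimal among the programs of Section 2, up to a constant factor in the exponent. Our arguments leave several matters untouched.

* The construction needs rails that cross, so it gives no lower bound for a single layer.
* The hard instances contain long, accurately aligned rails. Uniformly random points in three dimensions may admit a $2^{O(n^{2/3})}$ algorithm.
* Theorem 1 does not cover algebraic cancellation, or algorithms that discard subproblems after comparing their computed values. For these we have only Theorem 2.

## References

[1] F. Annexstein and M. Baumslag. A unified approach to off-line permutation routing on parallel networks. In *Proc. SPAA*, 1990.

[2] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[3] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay. An ETH-tight exact algorithm for Euclidean TSP. In *Proc. FOCS*, 2018. arXiv:1807.06933.

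[4] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T. C. van der Zanden. A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs. *SIAM J. Comput.*, 49(6), 2020.

[5] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

[6] F. V. Fomin, D. Lokshtanov, S. Kolay, F. Panolan, and S. Saurabh. Subexponential algorithms for rectilinear Steiner tree and arborescence problems. *ACM Trans. Algorithms*, 16(2), Article 21, 2020.

[7] M. R. Garey and D. S. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.*, 32(4):826–834, 1977.

[8] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47(1):241–269, 2018.

[9] M. Hajiaghayi and D. Mittal. Weighted Steiner tree in subexponential time. arXiv:2612.02338, 2026.

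[10] M. Hanan. On Steiner's problem with rectilinear distance. *SIAM J. Appl. Math.*, 14(2):255–265, 1966.

[11] F. K. Hwang. On Steiner minimal trees with rectilinear distance. *SIAM J. Appl. Math.*, 30:104–114, 1976.

[12] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proc. FOCS*, 2021. arXiv:2011.03778.

[13] T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. In *Proc. ICALP*, 2021.

[14] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.*, 47(3):675–702, 2018.

[15] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38(1):127–138, 1990.

[16] D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. In *Proc. SoCG*, 2014.

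[17] W. D. Smith and N. C. Wormald. Geometric separator theorems and applications. In *Proc. FOCS*, 1998.

[18] T. L. Snyder. On the exact location of Steiner points in general dimension. *SIAM J. Comput.*, 21(1):163–180, 1992.

[19] C. D. Thomborson, L. L. Deneen, and G. M. Shute. Computing a rectilinear Steiner minimal tree in $n^{O(\sqrt n)}$ time. In Albrecht et al., editors, *Parallel Algorithms and Architectures*, Akademie-Verlag, Berlin, 1987.

[20] L. G. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 11(2):350–361, 1982.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43(3):441–466, 1991.
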